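# A Short Continuous-Time Analysis for Minimax and Bilevel Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee, Kwon and Kwon proved an $O(1/T)$ stationarity bound, with explicit time-scale thresholds, for the single-loop penalty flow of bilevel optimization. We give a short, self-contained proof with the same hypotheses, thresholds and constant, for every admissible choice of parameters. The proof consists of one lemma on optimality gaps, one application of the chain rule, and one sum-of-squares identity. When both Lyapunov weights equal one, the identity reduces to a difference of squares. This case needs no threshold on the minimizing inner variable and gives the exact threshold for the maximizing one. Minimax and min–min–max flows are covered by the same computation.

## 1 Introduction

Hyperparameter selection, meta-learning and adversarial training all ask for the minimum of an objective that is itself defined by an optimization problem. The basic model is the bilevel problem

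$$
\min_x\ f\bigl(x,y^*(x)\bigr)\quad\text{s.t.}\quad y^*(x)\in\arg\min_y g(x,y).
$$

First-order methods often replace the constraint by a penalty [4, 7, 8]. With $g^*(x):=\min_z g(x,z)$, set

$$
\mathcal L_\lambda(x,y):=f(x,y)+\lambda\bigl(g(x,y)-g^*(x)\bigr),\qquad \mathcal L_\lambda^*(x):=\min_y\mathcal L_\lambda(x,y).
$$

A single-loop method descends in $(x,y)$ and ascends in $z$ on the lifted function

$$
E_\lambda(x,y,z):=f(x,y)+\lambda\bigl(g(x,y)-g(x,z)\bigr).
$$

The main theorem of Lee, Kwon and Kwon [5, Theorem 4.3] concerns the resulting gradient flow. It states that the time average of $\|\nabla\mathcal L_\lambda^*\|^2$ is $O(1/T)$ once $y$ and $z$ move faster than two explicit thresholds. Their proof differentiates the three parts of a Lyapunov function $W$ separately, derives a deviation bound for each inner variable, and then tunes two auxiliary parameters to remove the dependence on $\lambda$.

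We reprove this result as Theorem 4.2. Our starting point is that the function driving the flow and the Lyapunov function are combinations of the same three terms:

$$
E_\lambda=\Phi+P-Q,\qquad W=\Phi+\alpha P+\beta Q.
$$

Here $\Phi$ is the outer value, and $P,Q$ are the optimality gaps listed in Table 1. The penalty parameter is now inside $\Phi,P,Q$ and never enters the algebra. The whole contribution of $x$ to $\dot W$ is a single inner product, and the thresholds supply exactly the terms that complete it to a sum of squares. No auxiliary parameter has to be chosen, and no absorption lemma or derivative of an inner minimizer is used.

| Problem | $\Phi$ | $P$ is the gap of | $Q$ is the gap of |
|---|---|---|---|
| Minimax | $\max_y f$ | (absent) | $-f$ |
| Bilevel | $\mathcal L_\lambda^*$ | $f+\lambda g$ | $\lambda g$ |
| Min–min–max | $f^*-g^*$ | $f$ | $g$ |

*Table 1: Each problem has the form $\Phi+P-Q$. The gap of $\psi(x,u)$ is $\psi(x,u)-\min_v\psi(x,v)$.*

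The decomposition also suggests simply reversing the sign of $Q$, that is, taking $\alpha=\beta=1$. This endpoint is excluded in [5], where the constant in the bound blows up as $\alpha\to1$. It turns out to be the easiest case, because the inner product becomes a difference of squares. The resulting Theorem 4.3 gives the $O(1/T)$ rate under weaker conditions, and it improves the bound for the symmetric weights $\alpha=\beta=\frac12$.

The complete proof of Theorem 4.2 is Section 3 together with Appendices A and C.1. It does not depend on the other results.

**Related Work.** Theorem 4.2, its thresholds and its Lyapunov function are due to [5], which contains the only earlier proof known to us. Our three squares correspond to the three uses of Young's inequality there, so for general weights our contribution is a more direct route to the same Lyapunov inequality. Lemma 3.1 combines the envelope formula of Danskin [1] with the deviation bound [5, Lemma 3.1], and we prove both from one estimate. Potentials of the form "value plus weighted gap" were used for minimax problems in [9] and, in continuous time, in [2]. A potential with unit weights on two gaps appears in the analysis of smoothed descent–ascent [10]. Treating $(x,y)$ as one minimizing variable is familiar from penalty methods [7, 8]. Lower bounds on time-scale ratios are given in [3, 6], and our example in Proposition 4.4 adapts the quadratic example of [6].

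## 2 Preliminaries

All variables range over Euclidean spaces. We use the hypotheses of [5].

**Assumption 2.1 (minimax).** The function $f$ is $C^1$ and $\mu$-strongly concave in $y$, with $\mu>0$. The map $\nabla_xf(x,\cdot)$ is $L_{xy}$-Lipschitz for all $x$. The function $F(x):=\max_yf(x,y)$ has a finite infimum $F_{\inf}$.

**Assumption 2.2 (bilevel).** The functions $f,g$ are $C^1$, and the following hold with $\mu>0$ and $\rho,L_{fx},L_{gx}\ge0$.

1. For all $x$, the function $g(x,\cdot)$ is $\mu$-strongly convex and $f(x,\cdot)+\frac\rho2\|\cdot\|^2$ is convex.
2. For all $x$, the maps $\nabla_xf(x,\cdot)$ and $\nabla_xg(x,\cdot)$ are Lipschitz with constants $L_{fx}$ and $L_{gx}$.
3. The infimum $\mathcal L^*_{\lambda,\inf}:=\inf_x\mathcal L_\lambda^*(x)$ is finite.

For $\lambda>\rho/\mu$, let $\mu_\lambda>0$ be any strong convexity modulus of $f(x,\cdot)+\lambda g(x,\cdot)$ that is valid for all $x$. One may always take $\lambda\mu-\rho$. Put

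$$
C_y:=\frac{L_{fx}+\lambda L_{gx}}{\mu_\lambda},\qquad C_z:=\frac{L_{gx}}{\mu}.
$$

**Notation.** For a function $\psi(x,u)$ we write $\psi^*(x):=\min_u\psi(x,u)$ and call $\psi-\psi^*\ge0$ its *gap*. Along a trajectory defined on $[0,T]$, the value of a function $W$ at time $t$ is written $W(t)$. The symbol $\mathbb E_t$ denotes the average $\frac1T\int_0^T(\cdot)\,dt$.

## 3 A Common Form for Nested Gradient Flows

### 3.1 Coupled Flows in Terms of Gaps

For time scales $\delta,\eta>0$, the bilevel flow is

$$
\dot x=-\nabla_xE_\lambda,\qquad \dot y=-\delta\nabla_yE_\lambda,\qquad \dot z=\eta\nabla_zE_\lambda. \tag{1}
$$

Its right-hand side is continuous, so its solutions are $C^1$. Let $P(x,y)$ be the gap of $f+\lambda g$, let $Q(x,z)$ be the gap of $\lambda g$, and let

$$
\Phi:=(f+\lambda g)^*-(\lambda g)^*=\mathcal L_\lambda^*.
$$

Then $E_\lambda=\Phi+P-Q$. For weights $\alpha,\beta>0$, the Lyapunov function of [5] is

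$$
W:=\Phi+\alpha P+\beta Q=\mathcal L_\lambda^*+\alpha(\mathcal L_\lambda-\mathcal L_\lambda^*)+\beta\lambda\bigl(g(x,z)-g^*(x)\bigr). \tag{2}
$$

### 3.2 The Lyapunov Derivative

The only analytic input is the following lemma, proved in Appendix A.

**Lemma 3.1.** *Let $\psi(x,u)$ be $C^1$. Suppose that, for all $x$, the function $\psi(x,\cdot)$ is $m$-strongly convex with $m>0$ and $\nabla_x\psi(x,\cdot)$ is $L$-Lipschitz. Then $\psi^*$ is $C^1$, and the gap $H=\psi-\psi^*$ satisfies*

$$
\|\nabla_xH\|\le\frac Lm\,\|\nabla_uH\|.
$$

Apply the lemma to $f+\lambda g$ and to $\lambda g$. It shows that $\Phi,P,Q$ are $C^1$. Writing

$$
A:=\nabla\Phi,\qquad p:=\nabla_xP,\qquad q:=\nabla_xQ,
$$

it also gives

$$
\|p\|\le C_y\|\nabla_yP\|,\qquad \|q\|\le C_z\|\nabla_zQ\|. \tag{3}
$$

The flow (1) now reads $\dot x=-(A+p-q)$, $\dot y=-\delta\nabla_yP$, $\dot z=-\eta\nabla_zQ$. By the chain rule,

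$$
-\dot W=\langle A+\alpha p+\beta q,\ A+p-q\rangle+\alpha\delta\|\nabla_yP\|^2+\beta\eta\|\nabla_zQ\|^2. \tag{4}
$$

## 4 Main Results

Each upper bound below comes from inserting (3) into (4) and recognizing squares. The proofs are in Appendices B and C.

### 4.1 Minimax

When there is no minimizing inner variable and $\beta=1$, the inner product in (4) is $\|A\|^2-\|q\|^2$.

**Proposition 4.1.** *Under Assumption 2.1, let $\dot x=-\nabla_xf$ and $\dot y=\gamma\nabla_yf$ with $\gamma\ge(L_{xy}/\mu)^2$. Then*

$$
\mathbb E_t\|\nabla F(x(t))\|^2\le\frac{2F(x(0))-f(x(0),y(0))-F_{\inf}}{T}.
$$

This contains [5, Proposition 4.1], which assumes $\gamma\ge\frac54(L_{xy}/\mu)^2$ and has a numerator larger by $F(x(0))-F_{\inf}$.

### 4.2 Bilevel

For $\alpha,\beta\in(0,1)$ and $\theta>0$, the thresholds of [5] are

$$
\delta_0:=\frac{C_y^2}{\alpha}\left(\frac{1-\alpha}{2}+\frac{\theta|\alpha-\beta|}{2}\right),\qquad
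\eta_0:=\frac{C_z^2}{\beta}\left(\beta+\frac{(1-\beta)^2}{1-\alpha}+\frac{|\alpha-\beta|}{2\theta}\right). \tag{5}
$$

**Theorem 4.2** (Lee, Kwon and Kwon [5, Theorem 4.3]). *Let Assumption 2.2 hold, and let $\lambda>\rho/\mu$, $\alpha,\beta\in(0,1)$ and $\theta>0$. If $\delta\ge\delta_0$ and $\eta\ge\eta_0$, then every solution of (1) on $[0,T]$ satisfies*

$$
\mathbb E_t\|\nabla\mathcal L_\lambda^*(x(t))\|^2\le\frac{W(0)-\mathcal L^*_{\lambda,\inf}}{c_1T},\qquad c_1=\frac{1-\alpha}{4}.
$$

The proof uses only (3), (4) and $W\ge\inf\Phi$. It therefore also covers the min–min–max flow for $E=f(x,y)-g(x,z)$, treated separately in [5, Appendix K]. It suffices that $f$ and $g$ satisfy the hypotheses of Lemma 3.1 and that $f^*-g^*$ be bounded below. One takes the last row of Table 1, with $C_y,C_z$ equal to the two ratios $L/m$.

### 4.3 Unit Weights and the Exact Threshold

At $\alpha=\beta=1$, the inner product in (4) is $\|A+p\|^2-\|q\|^2$. The proof in [5] discards a term $\alpha\|A+p\|^2$. Keeping this term is what makes the endpoint accessible.

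**Theorem 4.3.** *Let Assumption 2.2 hold, let $\lambda>\rho/\mu$, and put $V:=\Phi+P+Q$. If $\delta>0$ and $\eta\ge C_z^2$, then every solution of (1) on $[0,T]$ satisfies*

$$
\mathbb E_t\|\nabla\mathcal L_\lambda^*(x(t))\|^2\le\Bigl(1+\frac{C_y^2}{\delta}\Bigr)\frac{V(0)-\mathcal L^*_{\lambda,\inf}}{T}.
$$

To compare the two theorems, write $\Delta:=\Phi(x(0))-\inf\Phi$. For $\alpha=\beta=\frac12$, Theorem 4.2 requires $\delta\ge C_y^2/2$ and $\eta\ge2C_z^2$, and it bounds $\int_0^T\|A\|^2dt$ by $8\Delta+4P(0)+4Q(0)$. Theorem 4.3 gives $3\Delta+3P(0)+3Q(0)$ under the same condition on $\delta$ and half the threshold on $\eta$.

In general, the hypotheses of Theorem 4.2 imply $\eta\ge C_z^2$ and $1+C_y^2/\delta\le\frac{1+\alpha}{1-\alpha}$. So Theorem 4.3 always recovers the rate, and it recovers the constant whenever $\min\{\alpha,\beta\}\ge\frac{1+\alpha}4$. For smaller weights, Theorem 4.2 can depend more mildly on the initial gaps, which is why we prove it directly.

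The condition on $\eta$ in Theorem 4.3 cannot be weakened.

**Proposition 4.4.** *Let $\lambda,\mu,C,\delta>0$ and $0<\eta<C^2$. There are quadratic functions $f,g$ on $\mathbb R\times\mathbb R$ satisfying Assumption 2.2 with $\rho=0$ and $C_z=C$, and a solution of (1), such that $\mathbb E_t\|\nabla\mathcal L_\lambda^*(x(t))\|^2$ has a positive limit as $T\to\infty$.*

## 5 Conclusion

Writing the lifted penalty as an outer value plus one gap minus another reduces the stationarity theorem of [5] to a quadratic identity in three vectors. The same form covers minimax and min–min–max flows. With unit weights it shows that, under Assumption 2.2, the $O(1/T)$ rate is guaranteed exactly when $\eta\ge(L_{gx}/\mu)^2$, whatever the value of $\delta>0$.

## A Auxiliary Lemma

### A.1 Proof of Lemma 3.1

By strong convexity, $\psi(x,\cdot)$ has a unique minimizer $u^*(x)$, and $m\|u-u^*(x)\|^2\le\langle\nabla_u\psi(x,u),u-u^*(x)\rangle$. Hence

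$$
m\|u-u^*(x)\|\le\|\nabla_u\psi(x,u)\|. \tag{6}
$$

If $u=u^*(x_0)$ and $x\to x_0$, the right-hand side tends to $0$. Thus $u^*$ is continuous. By minimality,

$$
\psi(x',u^*(x'))-\psi(x,u^*(x'))\ \le\ \psi^*(x')-\psi^*(x)\ \le\ \psi(x',u^*(x))-\psi(x,u^*(x)).
$$

By the mean value theorem and the continuity of $\nabla_x\psi$ and $u^*$, both outer expressions equal $\langle\nabla_x\psi(x,u^*(x)),x'-x\rangle+o(\|x'-x\|)$ as $x'\to x$. So $\psi^*$ has the continuous gradient $\nabla_x\psi(x,u^*(x))$. Using (6) again,

$$
\|\nabla_xH\|=\|\nabla_x\psi(x,u)-\nabla_x\psi(x,u^*(x))\|\le L\|u-u^*(x)\|\le\frac Lm\|\nabla_uH\|.\qquad\square
$$

## B Minimax Problem

### B.1 Proof of Proposition 4.1

The gap of $-f$ is $Q=F-f$. With $A=\nabla F$ and $q=\nabla_xQ$, the flow is $\dot x=-(A-q)$, $\dot y=-\gamma\nabla_yQ$. By Lemma 3.1,

$$
-\frac{d}{dt}(F+Q)=\|A\|^2-\|q\|^2+\gamma\|\nabla_yQ\|^2\ge\|A\|^2.
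$$

Integrate over $[0,T]$ and use $F+Q\ge F_{\inf}$. $\square$

## C Bilevel

### C.1 Proof of Theorem 4.2

Write $\beta-\alpha=\sigma s$ with $s=|\alpha-\beta|$ and $\sigma=\pm1$. By (3) and (5),

$$
\alpha\delta\|\nabla_yP\|^2\ge\frac{1-\alpha+\theta s}{2}\|p\|^2,\qquad
\beta\eta\|\nabla_zQ\|^2\ge\Bigl(\beta+\frac{(1-\beta)^2}{1-\alpha}+\frac{s}{2\theta}\Bigr)\|q\|^2.
$$

Insert these into (4) and multiply out the inner product:

$$
\begin{aligned}
-\dot W\ \ge\ &\|A\|^2+\Bigl[(1+\alpha)\langle A,p\rangle+\frac{1+\alpha}{2}\|p\|^2\Bigr]
+\Bigl[\frac{(1-\beta)^2}{1-\alpha}\|q\|^2-(1-\beta)\langle A,q\rangle\Bigr]\\
&+s\Bigl[\frac\theta2\|p\|^2+\sigma\langle p,q\rangle+\frac1{2\theta}\|q\|^2\Bigr]\\[4pt]
=\ &\frac{1-\alpha}{4}\|A\|^2+\frac{1+\alpha}{2}\|A+p\|^2
+(1-\alpha)\Bigl\|\frac A2-\frac{1-\beta}{1-\alpha}\,q\Bigr\|^2+\frac{s}{2\theta}\|\theta p+\sigma q\|^2.
\end{aligned}
$$

The last three squares complete the three brackets in order, and the coefficients of $\|A\|^2$ agree because $\frac{1-\alpha}4+\frac{1+\alpha}2+\frac{1-\alpha}4=1$. Hence $-\dot W\ge c_1\|A\|^2$. Since $P,Q\ge0$,

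$$
c_1\int_0^T\|A\|^2\,dt\le W(0)-W(T)\le W(0)-\mathcal L^*_{\lambda,\inf}.\qquad\square
$$

**Remark.** The proof uses only the parts $\delta_0$ and $\eta_0$ of the two time scales. Keeping the rest of (4) gives

$$
-\dot W\ge c_1\|A\|^2+\alpha(\delta-\delta_0)\|\nabla_y\mathcal L_\lambda(x,y)\|^2+\beta\lambda^2(\eta-\eta_0)\|\nabla_zg(x,z)\|^2.
$$

This is the inequality from which [5] derives its tracking estimates, with the same constants.

### C.2 Proof of Theorem 4.3

Take $\alpha=\beta=1$ in (4). By (3) and $\eta\ge C_z^2$,

$$
-\dot V=\|A+p\|^2-\|q\|^2+\delta\|\nabla_yP\|^2+\eta\|\nabla_zQ\|^2\ge\|A+p\|^2+\delta\|\nabla_yP\|^2.
$$

By (3) and the Cauchy–Schwarz inequality,

$$
\|A\|^2\le\bigl(\|A+p\|+C_y\|\nabla_yP\|\bigr)^2\le\Bigl(1+\frac{C_y^2}{\delta}\Bigr)(-\dot V).
$$

Integrate over $[0,T]$ and use $V\ge\mathcal L^*_{\lambda,\inf}$. $\square$

### C.3 Proof of Proposition 4.4

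Put $k:=\lambda\mu$ and

$$
g(x,y):=\frac\mu2(y-Cx)^2,\qquad f(x,y):=k\Bigl(Cxy-\frac\eta2x^2\Bigr).
$$

Then $g^*=0$ and $\mathcal L_\lambda=\frac k2\bigl(y^2+(C^2-\eta)x^2\bigr)$, so $\mathcal L_\lambda^*=\frac k2(C^2-\eta)x^2\ge0$. Assumption 2.2 holds with $\rho=0$, $L_{fx}=kC$ and $L_{gx}=\mu C$. The flow (1) is

$$
\dot x=k(\eta x-Cz),\qquad \dot y=-\delta ky,\qquad \dot z=k\eta(Cx-z).
$$

It follows that $\ddot x=-\omega^2x$ with $\omega^2=k^2\eta(C^2-\eta)>0$. The initial values $x(0)=1$ and $z(0)=\eta/C$ give $x(t)=\cos\omega t$. Therefore

$$
\mathbb E_t\|\nabla\mathcal L_\lambda^*(x(t))\|^2\ \longrightarrow\ \tfrac12k^2(C^2-\eta)^2>0.\qquad\square
$$
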